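# Balancing Error Rates in Positive-Unlabeled Learning with an Arbitrary Negative Class: A Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive and Unlabeled (PU) learning is typically used when the negative class is too diverse to sample or to model. Recent work asks that the false negative and false positive rates of a PU classifier be both small and equal. It enforces this through a non-convex constraint, with no guarantee on either rate or on the training time. We show that an assumption on the labeled class alone makes the goal attainable. Suppose that the positive class is log-concave and the negative class is arbitrary. For every fixed $\gamma>0$, we give a polynomial-time algorithm whose ROC curve matches both error rates of every halfspace, every ReLU network of bounded size, and every convex or low-degree rule in boundedly many directions, up to a factor $1+\gamma$ and an additive $\varepsilon$. In particular, it returns a classifier with nearly equal error rates whose larger rate is $(1+\gamma)$-optimal. The same holds if the unlabeled population, or a well-conditioned negative class, is the log-concave distribution. In contrast, finding a halfspace with comparable error rates is NP-hard. The proof rests on a concentration inequality that we derive from the recent Kannan–Lovász–Simonovits theorem: unless its norm is atypically large, a log-concave vector has large deviations at the Gaussian speed.

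## 1 Introduction

**P**ositive and **U**nlabeled (**PU**) learning trains a binary classifier without negative labels [1]. The standard approach rewrites the classification risk in terms of positive and unlabeled data [2] and clips the part that can become negative [3]. Li et al. [4] observed that the resulting classifiers can have very different **F**alse **N**egative **R**ates (**FNR**) and **F**alse **P**ositive **R**ates (**FPR**). Their method, DC-PU, constrains the two class-wise empirical risks to agree and trains with an augmented Lagrangian. Its analysis concerns the total surrogate risk of an exact minimizer.

This leaves open the question behind the method: **can an efficient PU learner make the two error rates equal and nearly as small as possible?** Error rates of interest are often small, so "nearly" should mean up to a factor close to one. Some assumption is needed, since even weak agnostic learning of halfspaces is believed to be hard [5]. The published multiplicative guarantees that we know of assume a structured distribution for the whole population [7–12]. That assumption fits PU learning poorly. In outlier detection and retrieval the positives form a coherent class, and the negatives are everything else.

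We answer the question affirmatively, with no assumption on the negatives. Our method, **LC-PU**, grows a decision tree of logarithmic depth. Each node either finds a halfspace that separates the two classes with constant advantage, or removes a set that holds a constant share of one class and almost none of the other. When neither step succeeds, no reference classifier can tell the classes apart in that node.

- We prove that one log-concave class suffices for a polynomial-time $(1+\gamma)$-approximation of both error rates, along the whole ROC curve and against non-linear reference classifiers (Theorem 3.5).
- We give a polynomial-time splitting procedure for a log-concave distribution and an arbitrary one (Theorem 3.3).
- We prove the concentration inequality that makes this procedure polynomial (Theorem 3.2).

## 2 Preliminaries and Analysis

This section fixes the setting and shows why minimizing over the reference class cannot work.

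### 2.1 Preliminaries of PU learning

**Problem setup** Let $P$ and $N$ be the positive and negative class distributions on $\mathbb R^d$. The class prior $\pi\in[0,1)$ is known, and $U=\pi P+(1-\pi)N$. As in [4], the learner draws independent samples from $P$ and from $U$.

**Error rates** A classifier $g:\mathbb R^d\to[0,1]$ gives the probability of predicting $+1$, and we identify a set with its indicator. Define

$$\mathrm{FNR}(g)=\mathbb E_P[1-g],\qquad \mathrm{FPR}(g)=\mathbb E_N[g]=\frac{\mathbb E_U[g]-\pi\,\mathbb E_P[g]}{1-\pi}. \tag{1}$$

We write $\mathrm{GAP}(g)=|\mathrm{FNR}(g)-\mathrm{FPR}(g)|$ and $\mathrm{MAX}(g)=\max\{\mathrm{FNR}(g),\mathrm{FPR}(g)\}$.

**Reference classifiers** Let $\mathcal H_k$ consist of the sets $\{x:Wx\in K\}$, where $W\in\mathbb R^{k\times d}$ and $K$ is a Boolean combination of at most $k$ basic sets. A basic set is a closed convex subset of $\mathbb R^k$, or a set $\{p\ge0\}$ with $p$ a polynomial of degree at most $k$. Every Boolean function of $k$ halfspaces lies in $\mathcal H_k$. So does the decision region of every layered ReLU network with $j$ hidden units, for a $k$ depending only on $j$. No margin or bound on the weights is required.

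**Log-concave distributions** A distribution is log-concave if it has a density $e^{-V}$ with $V$ convex and possibly infinite. Examples are Gaussians, products of exponential laws, and uniform distributions on convex bodies. A distribution is *isotropic* if it has mean $0$ and covariance $I$. It is *rounded* if its mean has norm at most $1$ and its covariance lies between $I/2$ and $2I$. We write $\mu_D$ for $\mu$ conditioned on $D$, and $|x|_A^2=x^\top Ax$. Halfspaces may be open or closed.

### 2.2 A Barrier for Constrained Risk Minimization

A constrained risk estimator, applied to a linear model, returns a halfspace. No method of that kind can achieve our goal.

**Proposition 2.1.** *Fix $\xi\in(0,1/4)$. Let $P$ be the standard Gaussian, let $N$ be an explicitly given finite distribution, and suppose that some halfspace has $\mathrm{MAX}\le\xi$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a halfspace with $\mathrm{MAX}<1/2-\xi$ on all such instances.*

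This follows directly from [14]. The learner must therefore be allowed to leave the reference class.

## 3 Balancing Classification Error Rates in Polynomial Time

### 3.1 The LC-PU Tree

**Assumption.** A designated distribution $Q\in\{P,U,N\}$ is log-concave. Its density is unknown, and nothing further is assumed about the other two. In the case $Q=N$ only, we are given a bound $R_0$ on the norms of its mean, its covariance and its inverse covariance.

The main case is $Q=P$. Each node of the tree stores its cell $D$ and a convex set $C\supseteq D$. The difference $C\setminus D$ has negligible $Q$-mass, so $Q_D$ is close to the log-concave distribution $Q_C$.

**Training** Fix $k$ and $\gamma\in(0,1]$. Let $\alpha=\alpha(k,\gamma)$ be the constant in Lemma 3.4. Let $c=c(\alpha)$ and the procedure Split be those of Theorem 3.3. For a target accuracy $\varepsilon$, set

$$n=\lceil 32c^{-2}\log(8/\varepsilon)\rceil,\qquad \omega=\frac{\varepsilon\,2^{-n}}{16},\qquad \zeta=\frac{c\,\omega}{32n}. \tag{2}$$

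All estimates in **Algorithm 1** use fresh samples and Eq.(1).

**Algorithm 1** Training of LC-PU

```
Create the root with D = C = R^d
while some node (D, C) is unprocessed do
    Estimate min{P(D), N(D)} within ω/2
    if the depth is n, or the estimate is at most 3ω/2, then
        Mark D as a residual leaf
    else
        Choose affine coordinates in which Q_C is rounded
        Run Split repeatedly on (Q_C, P_D) and on (Q_C, N_D)
        For each output S, estimate |P_D(S) − N_D(S)| within c/4
            and Q_C(S) within ζ/2
        Accept S if the first estimate is at least c/2 and
            either S is a halfspace or the second is at most 3ζ/2
        if a halfspace S is accepted then
            Create the children (D∩S, C∩S) and (D\S, C\S)
        else if another set S is accepted then
            Create the residual leaf D∩S and the child (D\S, C)
        else
            Mark D as a mixed leaf
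end while
Sort the leaves by decreasing estimated ratio P(D)/N(D)
```

Let $\tau$ be a real number between $0$ and the number of leaves. The classifier $g_\tau$ predicts $+1$ on the first $\lfloor\tau\rfloor$ leaves, predicts $+1$ with probability $\tau-\lfloor\tau\rfloor$ on the next leaf, and predicts $-1$ elsewhere. The balanced output $\widehat g$ is a member of this family whose two estimated error rates are equal.

### 3.2 Theoretical Analysis

We analyze concentration, then a single split, then the whole tree. All proofs are in Appendix A. Constants in $O(\cdot)$ are universal unless a subscript says otherwise. Running times suppress a polynomial dependence on the bit length of the examples.

**Lemma 3.1.** *Let $\mu$ be isotropic and log-concave, and let $\phi$ be a concave quadratic polynomial that is bounded above. Let $\mu_1\propto e^\phi\mu$ have mean $m_1$ and covariance $\Sigma_1$, and put $J=\mathbb E_{\mu_1}\phi-\mathbb E_\mu\phi$. Then for every $1$-Lipschitz $f$,*

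$$\|\log\Sigma_1\|_F=O(\sqrt J),\qquad \big|\mathbb E_{\mu_1}f\big(\Sigma_1^{-1/2}(x-m_1)\big)-\mathbb E_\mu f\big|=O(\sqrt J). \tag{3}$$

Here $J$ is the symmetrized Kullback–Leibler divergence. A tilt can move the mean by much more than $\sqrt J$, but Lemma 3.1 shows that it cannot do the same to the whitened shape. A large shift of the mean is visible in the norm, which leads to the next theorem.

**Theorem 3.2.** *There is a universal $c_0>0$ with the following property. Let $X$ be log-concave on its affine hull, with $\mathbb E|X|^2\le1$ and $\mathbb E XX^\top\preceq I/r$. For every $1$-Lipschitz $\psi$ and every $t\in(0,1]$,*

$$\Pr\Big(\psi(X)\ge\mathbb E\psi(X)+t\ \text{ and }\ |X|^2\le\mathbb E|X|^2+t^2/8\Big)\le 2e^{-c_0t^8r}. \tag{4}$$

The linear dependence on $r$ is optimal, as the Gaussian shows. Without the norm condition, the exponent is only of order $t\sqrt r$ for a product of exponential laws. Split spends time $e^{O(r)}$ in total and needs the probability in Eq.(4) to be polynomially small. An exponent $\sqrt r$ would therefore give only a quasi-polynomial algorithm.

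**Theorem 3.3.** *For every $\alpha\in(0,1)$ there are $c\in(0,1)$ and a randomized procedure Split with the following property. Let $\mu$ be rounded and log-concave, let $\nu$ be any distribution, and suppose that they differ by at least $\alpha$ on some halfspace. Given $\zeta\in(0,1/2)$, with probability at least $\zeta^{O_\alpha(1)}$ Split returns either*

1. *a halfspace $S$ with $|\nu(S)-\mu(S)|\ge c$, or*
2. *a set $S$ with $\nu(S)\ge c$ and $\mu(S)\le\zeta$.*

*Running Split and testing membership in $S$ take time $(d/\zeta)^{O_\alpha(1)}$. Split accesses $\mu$ and $\nu$ only through means of $[0,1]$-valued functions, to accuracy $(\zeta/d)^{O_\alpha(1)}$.*

A halfspace cut preserves log-concavity. A set of the second kind need not be convex, but removing it barely changes $\mu$. In both cases the procedure can be applied again, and the gain $c$ does not depend on $\zeta$.

**Lemma 3.4.** *For every $k$ and $\gamma>0$ there is $\alpha\in(0,1)$, independent of $d$, with the following property. If $\mu$ is log-concave and $\nu$ is within $\alpha$ of $\mu$ on all halfspaces, then $|\nu(H)-\mu(H)|\le\gamma/4$ for all $H\in\mathcal H_k$.*

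**Theorem 3.5.** *Fix $k$ and $\gamma\in(0,1]$, and let $\varepsilon,\delta\in(0,1/2)$. Under the assumption of Section 3.1, LC-PU uses*

$$(d/\varepsilon)^{O_{k,\gamma}(1)}\cdot\mathrm{poly}\big(1/(1-\pi),\,\log(1/\delta)\big)$$

*samples and time, multiplied by $\mathrm{poly}(R_0)$ if $Q=N$. With probability at least $1-\delta$, for every $H\in\mathcal H_k$ there is a $\tau$ such that*

$$\mathrm{FNR}(g_\tau)\le(1+\gamma)\,\mathrm{FNR}(H)+\varepsilon,\qquad \mathrm{FPR}(g_\tau)\le(1+\gamma)\,\mathrm{FPR}(H)+\varepsilon. \tag{5}$$

*On the same event,*

$$\mathrm{GAP}(\widehat g)\le\varepsilon,\qquad \mathrm{MAX}(\widehat g)\le(1+\gamma)\inf_{H\in\mathcal H_k}\mathrm{MAX}(H)+\varepsilon. \tag{6}$$

When $Q=P$, the negatives may be discrete, heavy-tailed or placed by an adversary. The cost does not grow as $\pi\to0$. Because Eq.(5) controls the two rates separately, the same tree serves every choice of misclassification costs. In particular, the $\tau$ with the smallest estimated total error has error at most $(1+\gamma)\,\mathrm{opt}+\varepsilon$ relative to $\mathcal H_k$.

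## 4 Related Works

Risk estimators for PU learning include uPU [2], nnPU [3] and DC-PU [4]. We take the goal of equal error rates and the GAP metric from [4]. The guarantees in these papers concern risk estimation and empirical minimizers.

The closest algorithmic results are for agnostic learning with a structured marginal. Polynomial regression attains error $\mathrm{opt}+\varepsilon$, with an exponent that grows with $1/\varepsilon$ [6], and such growth is necessary under lattice assumptions even for the Gaussian [21]. Constant factors for halfspaces under log-concave marginals are due to Awasthi, Balcan and Long [7] in the homogeneous case. Zheng [10] gives a proper learner for the affine case. Approximation schemes for halfspaces are known on the sphere and for the Gaussian [8, 9, 12]. Diakonikolas, Kane and Ma [11] treat multi-index models under log-concave marginals through weak partial learners, including an $O(\mathrm{opt})+\varepsilon$ bound for halfspaces. These results concern the total error in the setting $Q=U$.

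One-sided polynomial approximation gives additive guarantees in reliable and positive-only learning [17–19], again with a degree that grows with $1/\varepsilon$. Gao et al. [20] cover an arbitrary distribution by an ellipsoid whose volume competes with the best ball, up to a factor that grows with the dimension.

Several of our tools are borrowed. The square-root potential for trees is due to Kearns and Mansour [15], and tree-based ROC optimization to Clémençon and Vayatis [16]. Choosing a maximally spread pseudo-distribution comes from list-decodable regression [23, 24]. We also use subspace enumeration [25], iterative approximation of a hidden direction [22], and the relaxation of projections to trace-bounded metrics [26].

Theorem 3.2 uses the Kannan–Lovász–Simonovits (KLS) theorem as proved by Bizeul, Klartag and Lehec [13], who build on a criterion of Song and Zhang. Its proof combines the Gaussian conditioning of stochastic localization [27] with a length estimate along an exponential family, in the spirit of Eldan and Klartag [28]. Gaussian speed was known for small balls [29] and for subgaussian log-concave measures [30]. To our knowledge, Eq.(4) is new.

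## 5 Conclusion

Equal and nearly optimal error rates can be learned from PU data in polynomial time as soon as the labeled class is log-concave. The guarantee covers the whole ROC curve, competes with non-linear classifiers, and requires no model of the negatives. It is achieved by a tree that repeatedly separates the two classes, whereas optimizing over halfspaces is NP-hard in the same setting.

# A Proof of Theorems

Notation introduced in a subsection is local to it. We use the following known facts.

- **(F1) KLS theorem [13].** There is a universal $C_0$ such that every log-concave $\mu$ with covariance $\Sigma$ satisfies $\mathrm{Var}_\mu f\le C_0\|\Sigma\|\,\mathbb E_\mu|\nabla f|^2$ for all locally Lipschitz $f$.
- **(F2) Basic properties [31].** Log-concavity is preserved by affine images and by conditioning on convex sets. An isotropic log-concave density is bounded by a constant depending only on the dimension. On $\mathbb R$ it is at most $\min\{1,C_1e^{-|s|/C_1}\}$, with $C_1$ universal.
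- **(F3) Strong log-concavity [32].** If $\mu$ has density $e^{-V}$ and $V-\lambda|x|^2/2$ is convex, then $W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu)/\lambda$ for all $\nu$. Moreover $\mathrm{Cov}(\mu)\preceq I/\lambda$.
- **(F4) One-sided approximation [33].** Let a finite measure on $\mathbb R$ be determined by its moments, as $e^{-|s|/C}ds$ is. For every bounded continuous $f$, there are polynomials $F\ge f$ on $\mathbb R$ for which the integral of $F-f$ is arbitrarily small.
- **(F5) Optimization from approximate values [34].** Consider a concave function with values in $[-B,B]$ on a convex body in $\mathbb R^M$. The body is given by a membership oracle and by inner and outer balls with ratio of radii $\varrho$. A $\xi$-maximizer can be found with probability $2/3$ in time $\mathrm{poly}(M,B/\xi,\log\varrho)$, from function values accurate to $\Omega(\xi/M)$.

## A.1 Proof of Proposition 2.1

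*Proof.* Consider labeled points $(x_i,y_i)\in\{\pm1\}^{d-1}\times\{\pm1\}$. By [14], it is NP-hard to distinguish the case where a halfspace agrees with a $1-\xi$ fraction of them from the case where none agrees with more than a $1/2+\xi$ fraction. Put $z_i=y_i(x_i,1)$, and let $N$ be uniform on the points $-Lz_i$.

In the first case, the bit-size bound for linear programs gives a unit $w$ with $\langle w,z_i\rangle\ge2^{-\mathrm{poly}(d)}$ for a $1-\xi$ fraction of the indices. For a suitable $L=2^{\mathrm{poly}(d)}$, the halfspace $\{\langle w,x\rangle\ge-\sqrt{2\log(1/\xi)}\}$ then has $\mathrm{MAX}\le\xi$.

Conversely, a halfspace with $\mathrm{FNR}<1/2$ contains the origin in its interior. If $w$ is its inward normal, every point $-Lz_i$ that it rejects has $\langle w,z_i\rangle>0$. So $\mathrm{FPR}<1/2-\xi$ yields agreement above $1/2+\xi$, which can be checked and distinguishes the two cases. □

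## A.2 Proof of Lemma 3.1

*Proof.* For $s\in[0,1]$, the measure $\mu_s\propto e^{s\phi}\mu$ is log-concave. Let $m_s$ and $\Sigma_s$ be its mean and covariance, and let $\sigma_s^2=\mathrm{Var}_{\mu_s}\phi$. For $f$ of polynomial growth, dominated convergence gives $\frac d{ds}\mathbb E_{\mu_s}f=\mathrm{Cov}_{\mu_s}(f,\phi)$. Hence $\int_0^1\sigma_s^2\,ds=J$, and so $\int_0^1\sigma_s\,ds\le\sqrt J$.

Drop the index $s$, and put $T=\Sigma^{-1/2}$ and $Z=T(x-m)$. Since $Z$ is isotropic, $|T\dot m|=|\mathrm{Cov}(Z,\phi)|\le\sigma$. The symmetric matrix $M=T\dot\Sigma T$ equals $\mathrm{Cov}(ZZ^\top,\phi)$. By (F1),

$$\|M\|_F^2=\mathrm{Cov}(Z^\top MZ,\phi)\le2\sqrt{C_0}\,\|M\|_F\,\sigma .$$

Thus $\|M\|_F=O(\sigma)$. We have $\frac d{ds}\|\log\Sigma\|_F^2=2\langle\log\Sigma,M\rangle$ and $\Sigma_0=I$, so integrating proves the first bound in Eq.(3).

Now work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. Differentiating $\Sigma^{1/2}\Sigma^{1/2}=\Sigma$ gives

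$$(\dot TT^{-1})_{ij}=-M_{ij}\frac{\sqrt{\lambda_j}}{\sqrt{\lambda_i}+\sqrt{\lambda_j}},$$

so $\|\dot TT^{-1}\|_F\le\|M\|_F$. For a smooth $1$-Lipschitz $f$,

$$\frac d{ds}\mathbb Ef(Z)=\mathrm{Cov}(f(Z),\phi)+\mathbb E\big\langle\nabla f(Z),\ \dot TT^{-1}Z-T\dot m\big\rangle .$$

By (F1), its absolute value is at most $\sqrt{C_0}\,\sigma+\|M\|_F+\sigma=O(\sigma)$. Integrating over $s$ and approximating a general Lipschitz $f$ uniformly by smooth ones proves the second bound. □

## A.3 Proof of Theorem 3.2

*Proof.* If $r<1600t^{-4}$, the claim is trivial for small $c_0$. Otherwise $m=\mathbb EX$ has $|m|\le r^{-1/2}$, and on the event in Eq.(4),

$$|X-m|^2\le\mathbb E|X-m|^2+t^2/8+5r^{-1/2}\le\mathbb E|X-m|^2+t^2/4 .$$

Work in the affine hull of $X$ and write $X-m=A^{1/2}x$, where $x$ has an isotropic log-concave law $\mu$. Then $A\succ0$, $\mathrm{tr}A\le1$, $\|A\|\le1/r$ and $\|A\|_F\le r^{-1/2}$. As a function of $x$, $\psi$ is $1$-Lipschitz for $|\cdot|_A$, and hence $r^{-1/2}$-Lipschitz for the Euclidean norm. It suffices to bound the measure of

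$$S=\{x:\ \psi(x)\ge\mathbb E_\mu\psi+t,\ \ |x|_A^2\le\mathrm{tr}A+t^2/4\}.$$

Write $\mu(S)=e^{-\beta r}$. We may assume $0<\beta\le1$, and we show that $\beta=\Omega(t^8)$.

**Resampling.** Let $\nu=\mu_S$, so that $\mathrm{KL}(\nu\|\mu)=\beta r$. Put $\lambda=r\sqrt\beta$. Draw $V\sim\nu$ and an independent standard Gaussian $G$, and let $Y=A^{1/2}V+G/\sqrt\lambda$. Define

$$\phi_y(x)=\lambda\langle y,A^{1/2}x\rangle-\tfrac\lambda2|x|_A^2,\qquad \mu^y\propto e^{\phi_y}\mu,\qquad \nu^y\propto e^{\phi_y}\nu .$$

These are the posteriors given the observation $y$ under the priors $\mu$ and $\nu$. By the chain rule, $\mathbb E\,\mathrm{KL}(\nu^Y\|\mu^Y)\le\beta r$.

The image of $\mu^y$ under $A^{1/2}$ satisfies the hypothesis of (F3). We can therefore couple $V$ with a vector $V'$ whose conditional law given $Y$ is $\mu^Y$, in such a way that

$$\mathbb E|V-V'|_A^2\le2\sqrt\beta,\qquad \mathbb E|V'|_A^2\le\mathrm{tr}A+t^2/4+6\beta^{1/4}. \tag{7}$$

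The second bound follows from the first, from $V\in S$, and from the triangle inequality in $L^2$.

**Size of the tilt.** Let $m_y$ and $\Sigma_y$ be the mean and covariance of $\mu^y$. The quantity $J$ of Lemma 3.1 is

$$J_y=\lambda\langle y,A^{1/2}m_y\rangle-\tfrac\lambda2\big(|m_y|_A^2+\mathrm{tr}(A\Sigma_y)\big)+\tfrac\lambda2\mathrm{tr}A .$$

The map $y\mapsto A^{1/2}m_y$ has Jacobian $\lambda A^{1/2}\Sigma_yA^{1/2}$, which is at most $I$ by (F3). Gaussian integration by parts gives

$$\mathbb E\langle Y,A^{1/2}m_Y\rangle=\mathbb E\,V^\top Am_Y+\mathbb E\,\mathrm{tr}(A\Sigma_Y).$$

We have $V^\top Am_Y-\frac12|m_Y|_A^2\le\frac12|V|_A^2$ and $\mathbb E\,\mathrm{tr}(A\Sigma_Y)\le\mathbb E|V'|_A^2$. Therefore

$$\mathbb EJ_Y\le\tfrac\lambda2\big(\mathbb E|V|_A^2+\mathbb E|V'|_A^2+\mathrm{tr}A\big)=O(r\sqrt\beta).$$

Let $Z=\Sigma_Y^{-1/2}(V'-m_Y)$. Lemma 3.1, applied conditionally on $Y$, now gives

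$$\mathbb E\psi(Z)\le\mathbb E_\mu\psi+O(\beta^{1/4}),\qquad \mathbb E|\mathrm{tr}(A\log\Sigma_Y)|\le\|A\|_F\,\mathbb E\|\log\Sigma_Y\|_F=O(\beta^{1/4}). \tag{8}$$

**Whitening moves the point little.** For $s>0$ we have $(\sqrt s-1)^2\le s-1-\log s$. Hence

$$\begin{aligned}\mathbb E|V'-Z|_A^2&=\mathbb E\big[|m_Y|_A^2+\mathrm{tr}\big(A(\Sigma_Y^{1/2}-I)^2\big)\big]\\&\le\mathbb E|V'|_A^2-\mathrm{tr}A-\mathbb E\,\mathrm{tr}(A\log\Sigma_Y)\ \le\ t^2/4+O(\beta^{1/4}).\end{aligned} \tag{9}$$

Combining Eqs.(7), (8) and (9),

$$t\le\mathbb E\psi(V)-\mathbb E_\mu\psi\le\mathbb E|V-V'|_A+\mathbb E|V'-Z|_A+O(\beta^{1/4})\le t/2+O(\beta^{1/8}).$$

Thus $\beta=\Omega(t^8)$. □

## A.4 Proof of Theorem 3.3

We first show that a discrepancy in a norm is visible to a random halfspace.

**Lemma A.1.** *For all $\xi,\Theta>0$ there is $c'>0$ with the following property. Let $\mu,\nu$ be any distributions and let $A\succeq0$. Suppose that, for some $\theta\in[0,\Theta]$,*

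$$\nu(|x|_A^2>\theta+\xi)\ge\mu(|x|_A^2>\theta)+\xi .$$

*Draw $w\sim\mathcal N(0,A)$ and an independent standard exponential $b$. With probability at least $c'$, the set $S=\{\langle w,x\rangle\ge b\}$ satisfies $|\nu(S)-\mu(S)|\ge c'$.*

*Proof.* It suffices to bound $\mathbb E|\nu(S)-\mu(S)|$ from below. Let $\mu'$ and $\nu'$ be the laws of $|x|_A$, and let $\bar\Phi$ be the standard Gaussian tail. This expectation is at least

$$\mathbb E_b\Big|\int\bar\Phi(b/s)\,d(\nu'-\mu')(s)\Big| .$$

Suppose that it tends to zero along a sequence of instances. Pass to a subsequence on which $\theta$ converges and $\mu',\nu'$ converge weakly on the compact space $[0,\infty]$. The function $s\mapsto\bar\Phi(b/s)$ is continuous there. So the two limits give it the same integral for almost every $b>0$, and by continuity for every $b>0$.

Letting $b\to\infty$ shows that the limits have equal mass at $\infty$. Their finite parts then generate the same Gaussian scale mixture. Taking characteristic functions and using uniqueness of the Laplace transform shows that the limits coincide.

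On the other hand, let $\theta$ now denote the limiting threshold. Take a continuous $[0,1]$-valued cutoff that is $0$ for $s^2\le\theta+\xi/3$ and $1$ for $s^2\ge\theta+2\xi/3$. By hypothesis, its integrals under the two limits differ by at least $\xi$, a contradiction. □

*Proof of Theorem 3.3.* In this proof, "constant" means depending only on $\alpha$. Whenever there are constantly many cases or indices, Split picks one uniformly at random. This costs a constant factor in the success probability.

By taking a complement if necessary, we find a unit $v$ and a half-line $I_0$ such that $z=\langle v,x\rangle$ satisfies

$$\nu(z\in I_0)\ge\mu(z\in I_0)+\alpha .$$

Since $\mu$ is rounded, $\mathbb E_\mu xx^\top\preceq3I$, and the density of $z$ under $\mu$ is at most $2$. Define the constants

$$R=\frac{40}\alpha,\quad h=\frac\alpha{32},\quad \eta=\frac{h\alpha}{108(R+1)},\quad \ell=\frac3h,\quad \rho=\frac\eta{2\ell},\quad \lambda=\frac{12}{\eta\rho^2}.$$

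The parameter $r$ is a sufficiently large constant times $\log(1/\zeta)$. No other constant depends on it.

**Step 1: distant mass.** Suppose that $\nu(|z|>R)\ge\alpha/4$. Using (F5), maximize the concave function $\mathbb E_\nu\min\{1,|x|_A^2/R^2\}$ over $A\succeq0$, $\mathrm{tr}A\le1$, to accuracy $\alpha/16$. Since $vv^\top$ is feasible, the value found is at least $3\alpha/16$. As $\alpha R^2/16=100/\alpha$, it follows that $\nu(|x|_A^2>100/\alpha)\ge\alpha/8$. Markov's inequality gives $\mu(|x|_A^2>50/\alpha)\le\alpha/16$. Lemma A.1 then produces a halfspace.

From now on, assume $\nu(|z|>R)<\alpha/4$.

**Step 2: a bump that detects the discrepancy.** The interval $I_1=I_0\cap[-R,R]$ satisfies $\nu(z\in I_1)\ge\mu(z\in I_1)+3\alpha/4$. Let $f(s)=(1-s^2/h^2)_+$.

Consider the integral of $f(z-b)$ over $b\in I_1+[-h,h]$. It equals $4h/3$ for $z\in I_1$, never exceeds $4h/3$, and vanishes when $z$ is farther than $2h$ from $I_1$. Hence

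$$\int_{I_1+[-h,h]}(\mathbb E_\nu-\mathbb E_\mu)f(z-b)\,db\ \ge\ \frac{4h}3\Big(\frac{3\alpha}4-8h\Big)=\frac{2h\alpha}3 .$$

Split draws $b$ uniformly from $[-R-1,R+1]$. The positive part of the integrand is at most $1$ and has mean at least $36\eta$. So with probability at least $18\eta$,

$$(\mathbb E_\nu-\mathbb E_\mu)f(z-b)\ge18\eta. \tag{10}$$

Assume this holds. By (F2) and (F4), there is a polynomial $F\ge f$, depending only on $\alpha$, with $\mathbb E_\mu(F-f)(z-b)\le\eta$. Choose $q\ge1$ with $\deg F\le2q$.

**Step 3: a convex family of Lipschitz tests.** Let $\mathcal M$ be the cone of linear functionals, on polynomials of degree at most $2q$ in $u\in\mathbb R^d$, that are nonnegative on squares. Let

$$\mathcal B=\{\Lambda\in\mathcal M:\ \Lambda(1)=1,\ \ \Lambda(|u|^{2j})\le1\text{ for }1\le j\le q\}.$$

By Cauchy–Schwarz, all moments of a $\Lambda\in\mathcal B$ lie in $[-1,1]$. The set $\mathcal B$ contains the evaluation $\Lambda_w$ at each $w$ in the unit ball. The matrix $A=\Lambda(uu^\top)$ is positive semidefinite with trace at most $1$.

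For $s\in\mathbb R$ and $x\in\mathbb R^d$, define

$$\psi_\Lambda(s,x)=\max\Big\{\Lambda'\Big(1-\frac{(s+\langle u,x\rangle)^2}{h^2}\Big):\ \Lambda'\in\mathcal M,\ \Lambda-\Lambda'\in\mathcal M\Big\}. \tag{11}$$

This is a semidefinite program of size $d^{O(q)}$ with a compact feasible set. It has three properties.

(a) We have $0\le\psi_\Lambda\le1$, the map $\Lambda\mapsto\psi_\Lambda(s,x)$ is concave, and $\psi_{\Lambda_w}(s,x)\ge f(s+\langle w,x\rangle)$. Indeed, $0$ and $\Lambda$ are feasible, the objective is at most $\Lambda'(1)\le1$, and the constraints are jointly convex in $(\Lambda,\Lambda')$.

(b) We have $\psi_\Lambda(s,x)\le\Lambda\big(F(s+\langle u,x\rangle)\big)$. Indeed, $F(y)-1+y^2/h^2$ and $F(y)$ are nonnegative univariate polynomials, so they are sums of squares. Apply $\Lambda'$ to the first and $\Lambda-\Lambda'$ to the second.

(c) We have $|\psi_\Lambda(s,x)-\psi_\Lambda(s',x')|\le\ell\Delta$, where $\Delta=|s-s'|+|x-x'|_A$. To see this, let $\Lambda'$ be optimal at $(s,x)$. The seminorm $\|p\|'=\Lambda'(p^2)^{1/2}$ is at most $\Lambda(p^2)^{1/2}$. Since $\psi_\Lambda\ge0$, we have $\|s+\langle u,x\rangle\|'\le h$. Using the same $\Lambda'$ at $(s',x')$ therefore lowers the objective by at most $(2h\Delta+\Delta^2)/h^2$. By symmetry this proves (c) for $\Delta\le h$, and (a) proves it for $\Delta>h$.

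**Step 4: making the relaxation spread out.** For a vector $a$, define

$$G_a(\Lambda)=\mathbb E_\nu\,\psi_\Lambda(\langle a,x\rangle-b,\,x)-\mathbb E_\mu\,\Lambda\big(F(\langle a+u,x\rangle-b)\big),$$

$$\Gamma(A)=\mathrm{tr}A-\tfrac1r\log\det(I+rA).$$

The function $G_a$ is concave and at most $1$. The function $\Gamma$ is convex, and its second derivative in a direction $E$ is at most $r\|E\|_F^2$. Its gradient $B=rA(I+rA)^{-1}$ satisfies $0\preceq B\preceq I$ and $\mathrm{tr}B\le r$.

Split starts from $a=0$. In each round it maximizes $G_a(\Lambda)-\lambda\Gamma(A)$ over $\mathcal B$, to accuracy $\eta s_0$, where $s_0=\eta/(\lambda r)$.

Write $w=v-a$, and suppose that $|w|\le1$, as holds initially. By (a) and Eq.(10), $G_a(\Lambda_w)\ge17\eta$. Compare the solution $\Lambda$ with $(1-s_0)\Lambda+s_0\Lambda_w$. Since $\|ww^\top-A\|_F^2\le2$,

$$\eta s_0\ge s_0\big(17\eta-G_a(\Lambda)\big)-\lambda s_0\langle B,ww^\top-A\rangle-\lambda rs_0^2 .$$

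Dividing by $s_0$ gives

$$G_a(\Lambda)-\lambda\langle B,A\rangle\ge15\eta-\lambda\,w^\top Bw. \tag{12}$$

Put $c_1=\eta/\lambda$. Let $W$ be spanned by the eigenvectors of $B$ with eigenvalue at least $c_1/2$, so that $\dim W\le2r/c_1$. Split ends the round by adding to $a$ a uniform point of the ball of radius $2$ in $W$.

If $w^\top Bw\ge c_1$, the projection $w_W$ satisfies $|w_W|^2\ge c_1/2$. With probability at least $(|w_W|/4)^{\dim W}\ge e^{-O_\alpha(r)}$, the added point is within $|w_W|/2$ of $w_W$. In that case $|v-a|^2$ decreases by at least $3c_1/8$. This can happen fewer than $3/c_1$ times in succession.

Split runs $\lceil3/c_1\rceil+1$ rounds and selects one. With probability at least $e^{-O_\alpha(r)}$, the selected round satisfies Eq.(12) with $|w|\le1$ and $w^\top Bw<c_1$. In that round,

$$|a|\le2,\qquad G_a(\Lambda)\ge14\eta,\qquad \langle B,A\rangle\le1/\lambda. \tag{13}$$

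**Step 5: reduction to one slab.** Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at most $1/r$. Put $A_1=A\Pi$ and $A_2=A-A_1$. On the range of $A_2$ we have $B\succeq I/2$, so $\mathrm{tr}A_2\le2/\lambda$. Markov's inequality gives

$$\mu(|x|_{A_2}^2>\rho^2/2)\le\eta .$$

If $\nu(|x|_{A_2}^2>\rho^2)\ge2\eta$, Lemma A.1 produces a halfspace. Assume that this probability is below $2\eta$.

Partition $[-\sqrt{12/\eta},\sqrt{12/\eta})$ into a constant number $M$ of half-open intervals of length at most $\rho$, with midpoints $s_i$. Let $L_i$ be the slab on which $\langle a,x\rangle$ lies in the $i$-th interval. Let $L_0$ be the rest of $\mathbb R^d$, so that $\mu(L_0)\le\eta$.

If $\mu$ and $\nu$ differ by at least $\eta/(2M+2)$ on one of the $M+1$ halfspaces bounding these slabs, Split returns that halfspace. Otherwise,

$$\sum_{i=0}^M|\nu(L_i)-\mu(L_i)|\le\eta. \tag{14}$$

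Put $\Psi(x)=\psi_\Lambda(\langle a,x\rangle-b,x)$. By (b) and Eq.(13), $(\mathbb E_\nu-\mathbb E_\mu)\Psi\ge14\eta$.

For $i\ge1$ let $\psi_i(x)=\psi_\Lambda(s_i-b,\Pi x)$. Let $\widetilde\Psi$ equal $\psi_i$ on $L_i$ and $0$ on $L_0$. By (c), $|\Psi-\widetilde\Psi|\le2\ell\rho=\eta$ outside $L_0\cup\{|x|_{A_2}>\rho\}$. This exceptional set has $\mu$-mass at most $2\eta$ and $\nu$-mass at most $4\eta$. Hence $(\mathbb E_\nu-\mathbb E_\mu)\widetilde\Psi\ge6\eta$.

Let $e_i=\mathbb E_\mu[\psi_i\mid L_i]$, with $e_i=0$ if $\mu(L_i)=0$. By Eq.(14),

$$\sum_{i=1}^M\int_{L_i}(\psi_i-e_i)\,d\nu\ge5\eta .$$

Put $\eta_1=\eta/M$. By Eq.(14), the slabs with $\mu(L_i)<\eta_1$ contribute at most $2\eta$ to this sum. Points with $\psi_i-e_i<2\eta$ contribute at most another $2\eta$. So some index $i$ satisfies

$$\mu(L_i)\ge\eta_1,\qquad \nu\big(L_i\cap\{\psi_i\ge e_i+2\eta\}\big)\ge\eta_1. \tag{15}$$

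**Step 6: a negligible set or a random halfspace.** The measure $\mu_{L_i}$ is log-concave, and its second-moment matrix is at most $\kappa I$ with $\kappa=3/\eta_1$. Let $e'=\mathbb E_\mu[\,|x|_{A_1}^2\mid L_i]\le\kappa$.

Apply Theorem 3.2 to $X=A_1^{1/2}x/\sqrt\kappa$, with $x\sim\mu_{L_i}$ and $t=\eta/(\ell\sqrt\kappa)$. By (c), $\psi_i$ is an $\ell\sqrt\kappa$-Lipschitz function of $X$. Also $\kappa t^2/8=\rho^2/2$. By the choice of $r$,

$$\mu\big(L_i\cap\{\psi_i\ge e_i+\eta,\ \ |x|_{A_1}^2\le e'+\rho^2/2\}\big)\le2e^{-c_0t^8r}\le\zeta. \tag{16}$$

By (F1), $\mathrm{Var}_\mu(|x|_{A_1}^2)\le24C_0\,\mathrm{tr}A_1^2\le24C_0/r$. So $e'$ is within $\sqrt{24C_0/(r\eta_1)}$ of $\mathbb E_\mu|x|_{A_1}^2$. Since $r$ exceeds a large constant, Chebyshev's inequality gives

$$\mu(|x|_{A_1}^2>e'+\rho^2/8)\le\eta_1/4 .$$

If $\nu(|x|_{A_1}^2>e'+\rho^2/4)\ge\eta_1/2$, Lemma A.1 produces a halfspace.

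Otherwise, Split draws $\theta_1$ and $\theta_2$ uniformly from $[0,2]$ and $[0,\kappa+1]$ and returns

$$S=L_i\cap\{\widehat\psi_i\ge\theta_1,\ \ |x|_{A_1}^2\le\theta_2\},$$

where $\widehat\psi_i$ is a deterministic evaluation of $\psi_i$ to accuracy $\eta/4$. With constant probability, $\theta_1-e_i\in[5\eta/4,7\eta/4]$ and $\theta_2-e'\in[\rho^2/4,\rho^2/2]$. Then $\nu(S)\ge\eta_1/2$ by Eq.(15), and $\mu(S)\le\zeta$ by Eq.(16).

In every case the gain is a positive constant, and the success probability is at least $e^{-O_\alpha(r)}=\zeta^{O_\alpha(1)}$.

**Implementation.** The objective in Step 4 is bounded by $d^{O_\alpha(1)}$ in absolute value. Its $\nu$-term is the mean of a $[0,1]$-valued function. Its $\mu$-term involves moments of degree at most $2q$, which are obtained by truncation because $\mu$ has exponential tails.

The uniform measure on the unit ball has a positive definite moment matrix with rational entries of polynomial size, and it satisfies the inequalities defining $\mathcal B$ strictly. It therefore lies at distance at least $2^{-d^{O(q)}}$ from the relative boundary of $\mathcal B$. We apply (F5) after moving every point of $\mathcal B$ an inverse-polynomial fraction of the way toward this point. By concavity, this changes the optimum by less than the required accuracy. On the smaller body, $\Lambda/2$ is strictly feasible in Eq.(11), with inner radius at least $2^{-\mathrm{poly}(d,r)}$. The ellipsoid method then evaluates $\psi_\Lambda$ in polynomial time. □

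## A.5 Proof of Lemma 3.4

*Proof.* Affine preimages of basic sets are basic sets. By projecting and whitening, we may assume that $\mu$ is isotropic on $\mathbb R^j$ with $j\le k$, and that $H$ is a Boolean combination of at most $k$ basic sets.

We first claim that, uniformly over such $\mu$ and $H$,

$$\mu\big(\mathrm{dist}(x,\partial H)\le s\big)\to0\qquad\text{as }s\to0. \tag{17}$$

By (F2) and Markov's inequality, it suffices to bound the Lebesgue measure of this set inside a fixed ball. It also suffices to treat one basic set, since $\partial H$ lies in the union of their boundaries.

For a convex set, the measure is at most a constant times $s$, with the constant depending only on $k$ and the ball. For a nonzero polynomial $p$, normalize its supremum on a slightly larger ball to $1$. Then $p$ has a bounded Lipschitz constant there, so $|p|$ is at most a constant times $s$ on the set in question. The Carbery–Wright inequality [35] bounds the measure of such a sublevel set by a constant times $s^{1/k}$. This proves Eq.(17).

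Suppose that the lemma fails. Then there are $\mu_i,\nu_i,H_i$ in a fixed dimension such that the largest discrepancy on halfspaces tends to zero, while $|\nu_i(H_i)-\mu_i(H_i)|>\gamma/4$. The $\mu_i$ are tight, so a subsequence converges weakly. Every one-dimensional marginal of $\nu_i$ has the same limit as the corresponding marginal of $\mu_i$. By the Cramér–Wold theorem, $\nu_i$ and $\mu_i$ have the same weak limit.

Their Prokhorov distance is therefore less than some $s_i\to0$. This gives

$$|\nu_i(H_i)-\mu_i(H_i)|\le s_i+\mu_i\big(\mathrm{dist}(x,\partial H_i)\le s_i\big),$$

which tends to zero by Eq.(17), a contradiction. □

## A.6 Proof of Theorem 3.5

*Proof.* **Invariant.** Suppose that all estimates so far have their stated accuracy, and consider a node that calls Split. It has $P(D),N(D)\ge\omega$. Since $Q$ is a convex combination of $P$ and $N$, we get $Q(C)\ge Q(D)\ge\omega$.

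Each non-halfspace set removed above this node contributes at most $2\zeta$ to $Q(C\setminus D)$. By Eq.(2),

$$\mathrm{TV}(Q_C,Q_D)\le2n\zeta/\omega=c/16. \tag{18}$$

**Cost.** The tree has at most $2^n=(1/\varepsilon)^{O_{k,\gamma}(1)}$ leaves, and $1/\omega$ and $1/\zeta$ obey bounds of the same form. By Eq.(1) and Hoeffding's inequality, the mean of a $[0,1]$-valued function under $P$, $U$ or $N$ can be estimated within $\xi$, with failure probability $\delta'$, from $O(\log(1/\delta')/((1-\pi)\xi)^2)$ samples. Conditioning on a set of mass at least $\omega$ costs a further factor $O(\omega^{-2})$. Split needs only such estimates, so no negative examples are used.

It remains to round $Q_C$. If $Q\in\{P,U\}$, we sample from $Q_C$ by rejection and use the empirical mean and covariance. This procedure is affinely equivariant, so by the exponential tails in (F2), polynomially many samples suffice.

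If $Q=N$, then $Q_C\le N/\omega$. Its marginals along unit vectors have density at most $\sqrt{R_0}/\omega$, and hence variance at least $\omega^2/(12R_0)$. So estimates of its truncated first and second moments, to accuracy $1/\mathrm{poly}(d,R_0,1/\omega)$, suffice.

Each call to Split is repeated $\zeta^{-O_\alpha(1)}\log(2^{n+3}/\delta)$ times. A union bound gives an event of probability at least $1-\delta$ on which all estimates are accurate and some repetition succeeds whenever the hypothesis of Theorem 3.3 holds. We work on this event.

**Mixed leaves.** A successful output for $\nu\in\{P_D,N_D\}$ has $|\nu(S)-Q_C(S)|\ge c-\zeta$. By Eq.(18), $|\nu(S)-Q_D(S)|\ge3c/4$. Since $Q_D$ is a convex combination of $P_D$ and $N_D$, this implies $|P_D(S)-N_D(S)|\ge3c/4$. If $S$ is not a halfspace, it also has $Q_C(S)\le\zeta$. So $S$ is accepted.

At a mixed leaf nothing is accepted. Hence both $P_D$ and $N_D$ are within $\alpha$ of $Q_C$ on all halfspaces, and Lemma 3.4 gives

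$$P_D(H^c)+N_D(H)\ge1-\gamma/2\qquad\text{for all }H\in\mathcal H_k. \tag{19}$$

**Residual leaves.** For an accepted set, $p=P_D(S)$ and $q=N_D(S)$ satisfy $|p-q|\ge c/4$. Therefore

$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}\le e^{-c^2/32}.$$

By induction on the depth, the sum of $\sqrt{P(D)N(D)}$ over the nodes at depth $n$ is at most $e^{-nc^2/32}\le\varepsilon/8$.

Every other residual leaf has $\min\{P(D),N(D)\}\le2\omega$. For a removed set, this holds because the minimum is at most $Q(D)\le2\zeta$. Thus

$$\sum_{D\text{ residual}}\min\{P(D),N(D)\}\le\varepsilon/8+2^{n+1}\omega=\varepsilon/4. \tag{20}$$

**Matching a reference classifier.** Fix $H\in\mathcal H_k$. We define a classifier $g_H$ that is constant on each leaf. On a residual leaf, it equals $1$ if $P(D)\ge N(D)$ and $0$ otherwise. On a mixed leaf, it equals

$$\frac{N_D(H)}{P_D(H^c)+N_D(H)} .$$

Since $(1-\gamma/2)^{-1}\le1+\gamma$, Eq.(19) shows that on a mixed leaf

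$$g_H\le(1+\gamma)N_D(H),\qquad 1-g_H\le(1+\gamma)P_D(H^c).$$

Summing over the leaves and using Eq.(20),

$$\mathrm{FNR}(g_H)\le(1+\gamma)\mathrm{FNR}(H)+\varepsilon/4,\qquad \mathrm{FPR}(g_H)\le(1+\gamma)\mathrm{FPR}(H)+\varepsilon/4. \tag{21}$$

Estimate the leaf masses under $P$ and $N$ by probability vectors, each within $\varepsilon/8$ in $\ell_1$ norm. Apply the Neyman–Pearson lemma to these two vectors. It gives a $\tau$ for which both estimated error rates of $g_\tau$ are at most those of $g_H$. The true rates of $g_\tau$ then exceed those of $g_H$ by at most $\varepsilon/4$. Together with Eq.(21), this proves Eq.(5).

**Balancing.** As $\tau$ grows, the estimated FNR decreases continuously from $1$ to $0$, and the estimated FPR increases continuously from $0$ to $1$. So they meet, which defines $\widehat g$ and gives $\mathrm{GAP}(\widehat g)\le\varepsilon/4$.

By monotonicity, the meeting point minimizes the larger of the two estimated rates. Hence $\mathrm{MAX}(\widehat g)\le\mathrm{MAX}(g_H)+\varepsilon/4$ for every $H\in\mathcal H_k$. Together with Eq.(21), this proves Eq.(6). □

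# B Limitations

The exponent of the running time depends on $k$ and $\gamma$. It is large, and two compactness arguments leave it non-explicit, so LC-PU establishes tractability and is not a practical training procedure. The class prior is assumed known. The proof relies on the KLS theorem, for which our reference is a recent preprint. We do not treat a positive class that is a mixture of log-concave distributions, or reference networks whose size grows with the dimension.
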